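\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Sharp Convergence Rates for Minimum Energy Designs with a Large Distance Exponent\\ or in the Euclidean Plane}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A minimum energy design (MED) is a deterministic sample of $n$ points that maximizes the smallest weighted $\ell_s$ distance between them. It is known to converge to the target distribution, but the rate was left open. We study exact optimizers on $[0,1]^p$. For a positive Lipschitz charge function and any $s>0$, the error for Lipschitz integrands is $O(n^{-1/(2p)})$. We show that this rate cannot be improved, even for the mean of one coordinate, in two cases: in every dimension $p\ge2$ when $s$ exceeds a non-explicit threshold $s_0(p)$, and for the Euclidean distance in the plane. For $s\ge s_0(p)$, a twice continuously differentiable charge improves the rate to $n^{-2/(3p)}$, and this is the exact rate for a sufficiently concentrated truncated normal target. Both rates are slower than that of Monte Carlo. The proofs rest on an exact solution of a packing problem: for $s\ge s_0(p)$, an explicit lattice gives a densest packing of $\mathbb{R}^p$ by translates of the $\ell_s$ ball. For $p=3$ and large $s$, this confirms the translative case of a conjecture of Jiao, Stillinger, and Torquato.
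\end{abstract}

\section{Introduction}

Posterior expectations are usually computed by averaging over a random sample, with an error of order $n^{-1/2}$. When each point is expensive, it is natural to spread the points out deliberately in the hope of doing better. The minimum energy design (MED) of Joseph et al.\ (2015) does this through a weighted maximin criterion that needs only the unnormalized density. Joseph et al.\ (2017) replaced its Euclidean distance by an $\ell_s$ distance and proved that, for every $s\in(0,\infty)$ and a Lipschitz charge function, the design converges weakly to the target. They left the rate of the integration error open. They noted that factorial designs have the poor rate $n^{-1/p}$, and that designs similar to theirs beat Monte Carlo by a logarithmic factor.

We ask how far their convergence theorem can be strengthened. For positive Lipschitz charges it holds with the rate $n^{-1/(2p)}$, which is only the square root of the factorial rate. Our main result is that in no dimension $p\ge2$ does a better rate hold for all $s$. The rate $n^{-1/(2p)}$ is attained for all large $s$, and also for $s=2$ when $p=2$. It is attained by the error in the posterior mean, so it is not caused by a rough integrand. For large $s$ we also find the sharp rate for smooth targets, which is $n^{-2/(3p)}$.

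The reason is geometric. An MED is a densest packing of balls whose size changes slowly with position. Where the density is flat, the balls can form a perfect crystal. Where it is curved, the crystal must contain faults, and faults waste space. Such regions therefore receive too few points.

Turning this into a proof requires knowing the densest packing, and this is the main difficulty. The limit theorems of Borodachov et al.\ (2007, 2008) and Joseph et al.\ (2017) avoid it, because the unknown packing constant cancels. In the plane, translative packing of a symmetric convex body reduces to lattice packing (Fejes T\'oth 1953). For $\ell_s$ balls in three dimensions, Jiao et al.\ (2009) found a family of lattices by simulation and conjectured that it is optimal for $s\ge 2.3018\ldots$. Dostert et al.\ (2017) computed numerical upper bounds, and Dostert and Vallentin (2018) list optimality even among lattices as open. We extend this family to every dimension and prove that, for large $s$, it is optimal among all packings by translates. To our knowledge this is new for every $p\ge3$.

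Later work on these designs includes constrained regions (Huang et al.\ 2021) and a numerical study of the non-uniformity of maximum projection designs (Vo\v{r}echovsk\'y and Ma\v{s}ek 2026). We are not aware of an earlier sharp rate for MED. Several of our ideas have classical sources. That an incompatible strain forces dislocations goes back to Nye (1953). Combining a local inequality with a rigidity argument is the usual plan in crystallization proofs such as that of Theil (2006). Patching pieces of a lattice over a curved space is in the spirit of Habicht and van der Waerden (1951).

Section 2 defines the designs and proves the general upper bound. Section 3 presents the packing theorem. Section 4 derives the rates for Lipschitz and smooth charges, and Section 5 treats the normal distribution. Section 6 lists what remains open. The longer proofs are given in full in the supplementary materials at the end.

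\section{Minimum Energy Designs}

Let $\X=[0,1]^p$ and $\|x\|_s=(\sum_l|x_l|^s)^{1/s}$. For $L>1$, let $\mathcal{Q}_L$ be the set of charge functions $q:\X\to[1/L,L]$ with Lipschitz constant at most $L$. The unnormalized target density is $f=q^{-2p}$, and $\mathcal{P}$ is the corresponding probability measure. An MED is any design $\bm D=\{x_1,\ldots,x_n\}\subset\X$ that attains
\begin{equation}\label{eq:med}
h=\max_{\bm D}\min_{i\ne j}\frac{\|x_i-x_j\|_s}{q(x_i)q(x_j)}.
\end{equation}
Up to a constant factor, this is the criterion of Joseph et al.\ (2017). We impose no rule for breaking ties. Let $\mathcal{P}_n$ be the empirical distribution of $\bm D$, and put
\[
\mathrm{err}(\bm D)=\sup\Big\{\int g\,d\mathcal{P}-\int g\,d\mathcal{P}_n:\ g\text{ is 1-Lipschitz}\Big\}.
\]

Call a set an \emph{$h$-packing} if $\|x-y\|_s\ge hq(x)q(y)$ for all distinct $x,y$ in it, and a \emph{unit packing} if $\|x-y\|_s\ge1$. The local spacing of an $h$-packing is
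\[
r(x)=h/\rho(x),\qquad\text{where }\rho=q^{-2}=f^{1/p}.
\]
Let $N_B(h)$ be the largest size of an $h$-packing in an axis-parallel box $B$. Let $N(t)$ be the largest size of a unit packing in $[0,t]^p$, and set $\Delta=\sup_tN(t)/(t+1)^p$, which is finite. A unit packing of $[0,t]^p$ can be repeated with period $t+1$. Averaging over translates of these periodic packings gives
\begin{equation}\label{eq:Delta}
\Delta t^p\le N(t)\le\Delta(t+1)^p.
\end{equation}
Thus $\Delta$ is the largest number of points per unit volume in a unit packing of $\mathbb{R}^p$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $p$, $s$ and $L$.

\begin{thm}\label{th:upper}
Let $p\ge1$, $s\in(0,\infty)$ and $q\in\mathcal{Q}_L$. Every $n$-point MED satisfies $\mathrm{err}(\bm D)\le Cn^{-1/(2p)}$, and
\begin{equation}\label{eq:nh}
nh^p=\{1+O(h^{1/2})\}\,\Delta\int_\X f.
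\end{equation}
\end{thm}

\begin{proof}
By (\ref{eq:Delta}), $h=O(n^{-1/p})$, so we may assume that $h$ is small. Divide $\X$ into equal cubes $B$ with side between $h^{1/2}$ and $2h^{1/2}$. On each of them $q$ is constant up to a factor $1+O(h^{1/2})$, so (\ref{eq:Delta}) gives
\[
\#(\bm D\cap B)\le(1+Ch^{1/2})\Delta h^{-p}\int_Bf.
\]
Next take $h'\in(h,2h)$. Remove a boundary layer of width $2L^2h$ from each cube, and fill the rest optimally with points at separation $h'\max_Bq^2$. This gives an $h'$-packing with at least $(1-Ch^{1/2})\Delta h'^{-p}\int f$ points. It has fewer than $n$ points, because $h'>h$. Letting $h'\downarrow h$ proves (\ref{eq:nh}). Hence $\mathcal{P}_n(B)\le(1+Ch^{1/2})\mathcal{P}(B)$ for each cube, and so $\sum_B|\mathcal{P}_n(B)-\mathcal{P}(B)|\le Ch^{1/2}$. Since the cubes have diameter $O(h^{1/2})$, the result follows.
\end{proof}

An MED need not be a largest $h$-packing. The next lemma shows that it is nearly one in every box.

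\begin{lem}\label{le:box}
If $q\in\mathcal{Q}_L$ and $\bm D$ is an MED with value $h$, then $\#(\bm D\cap B)\ge N_B(h)-Ch^{1-p}$ for every box $B\subset\X$.
\end{lem}

\begin{proof}
Take a largest $h$-packing of $\X$. Divide $\X$ into a fixed number of cubes of side at most $1/(2\sqrt pL^2)$, and delete the $O(h^{1-p})$ points within $L^2h$ of their boundaries. Dilate the remaining points of each cube about its center by $1+t$. Since $\log q$ is $L^2$-Lipschitz, each product $q(x)q(y)$ grows by at most $e^{t/2}$. For small $t>0$, all the ratios in (\ref{eq:med}) now exceed $h$, so fewer than $n$ points remain. Thus $n\ge N_\X(h)-Ch^{1-p}$. Now replace $\bm D\cap B$ by a largest $h$-packing of $B$, less its points within $L^2h$ of the boundary of $B$. The result is an $h$-packing, so it has at most $N_\X(h)\le n+Ch^{1-p}$ points.
\end{proof}

For an $h$-packing $Y$ and a function $g$, define the \emph{shortfall}
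\[
S_B(g)=\int_Bgf-\frac{h^p}{\Delta}\sum_{x\in Y\cap B}g(x),\qquad S=S_\X.
\]
When $Y=\bm D$ and $\int g\,d\mathcal{P}=0$,
\begin{equation}\label{eq:short}
S(g)=\frac{nh^p}{\Delta}\Big(\int g\,d\mathcal{P}-\int g\,d\mathcal{P}_n\Big).
\end{equation}
By (\ref{eq:nh}), the shortfall is therefore comparable to the integration error.

\section{THE DENSEST PACKING AND ITS STABILITY}

From now on we work in one of two cases:
\[
\text{Case I: }\ p\ge2,\ \ s_0(p)\le s<\infty;\qquad\qquad\text{Case II: }\ p=s=2.
\]
Here $s_0(p)$ is a sufficiently large constant.

Consider Case I. Let $b>0$ solve $(2^{-1/s}+b)^s+(p-1)b^s=1$, let $J$ be the $p\times p$ matrix of ones, and put
\[
a=2^{-1/s}+b,\qquad A=2^{-1/s}I+bJ,\qquad \tau=(\log2)/s.
\]
As $s\to\infty$, we have $b=\tau+O(\tau^2)$, and $1-a$ is smaller than any power of $\tau$. Let $K=\{-1,0,1\}^p$ and $V=\{e_i\}\cup\{e_i-e_j:i<j\}$.

The lattice $A\Z^p$ is a unit packing, and its vectors of norm one are exactly $\pm Av$, $v\in V$. Indeed, $\|Ak\|_\infty\ge3/2$ for integer $k\notin K$. If $k\in K\setminus\{0\}$ has coordinate sum zero, then $\|Ak\|_s^s$ is half the number of nonzero coordinates of $k$. If the sum is positive and $k$ is not some $e_i$, then two coordinates of $Ak$ are at least $a$, and $2a^s>1$.

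\begin{thm}\label{th:pack}
In Case I, the lattice $A\Z^p$ is a densest unit packing of $\mathbb{R}^p$. That is,
\[
\Delta=\frac1{\det A}=\frac{2^{(p-1)/s}}{2^{-1/s}+pb}.
\]
\end{thm}

For $p=3$ this is, up to scaling and reflection, the $\mathbb{C}_1$ lattice of Jiao et al.\ (2009). In Case II it is classical that $\Delta=2/\sqrt3$.

We also need to know what a departure from the lattice costs. Let $Z$ be a unit packing that contains $0$. Its \emph{disorder} $\eps(Z)$ is the smaller of $1$ and the following quantity.

In Case I, call $e=(k,k+v)$ a \emph{contact} if $v\in V$ and $k,k+v\in K$. Take a diagonal matrix $R$ with entries $\pm1$ and $R_{11}=1$, and an injective map $y:K\to RZ$ with $y(0)=0$. Put
\begin{equation}\label{eq:gam}
w(k)=y(k)-Ak,\qquad\gamma_e=\|y(k+v)-y(k)\|_s-1\ge0.
\end{equation}
The quantity is the infimum of $\sum_e\gamma_e+|w|^2$ over $R$ and $y$, where $|w|=\max_k\|w(k)\|_2$. We call the $3^p$ points of a minimizer the \emph{patch}.

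In Case II, take a regular hexagon inscribed in the unit circle, and find the largest distance from one of its vertices to $Z$. The quantity is the minimum of this distance over all such hexagons.

For a point $x$ of an $h$-packing $Y$, let
\[
Z_x=[-10,10]^p\cap\frac{1+C_0h}{r(x)}(Y-x),\qquad\eps(x)=\eps(Z_x).
\]
The constant $C_0$ is chosen so that $Z_x$ is a unit packing for small $h$. An $h$-packing of a box is \emph{maximal} if no point of the box can be added to it. Write $\|g\|$ for the sum of the supremum norm and the Lipschitz constant of $g$.

\begin{thm}\label{th:stab}
In Cases I and II, let $q\in\mathcal{Q}_L$, let $h$ be small, and let $Y$ be a maximal $h$-packing of a box $B\subset\X$. For every Lipschitz $g\ge0$,
\[
S_B(g)\ge c\,h^p\sum_{x\in Y}g(x)\eps(x)-Ch\|g\|,
\]
where $c$ depends only on $p$ and $s$.
\end{thm}

Theorems \ref{th:pack} and \ref{th:stab} are proved in Sections S1 and S2. Adding points can only decrease $S_B(g)$ when $g\ge0$. So for an arbitrary $h$-packing, the bound holds with the sum taken over any maximal extension. In particular, for every $h$-packing,
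\begin{equation}\label{eq:sand}
-Ch\|g\|\le S_B(g)\le S_B(1)+Ch\|1-g\|\qquad\text{if }0\le g\le1.
\end{equation}

\section{LIMITATIONS OF MED}

We first show that a curved density forces disorder. We then apply this to Lipschitz charges, and finally examine how much smoothness helps.

\subsection{An Obstruction to Order}

The idea is to count the lattice planes crossed by the sides and diagonals of a parallelogram. In a well-ordered region each count is determined by $\rho$, and the six counts must be consistent modulo one.

A \emph{frame} consists of two vectors $d_1,d_2$ and a symmetric $2\times2$ matrix $G$. In Case I, let
\[
P=(a^{s-1}-b^{s-1})I+b^{s-1}J.
\]
The gradient $n_v$ of $\|\cdot\|_s$ at $Av$ equals $Pe_i$ for $v=e_i$, and $2^{1/s-1}v$ for $v=e_i-e_j$. In both cases it is a positive multiple of $Pv$. Note that $A$ and $P$ are symmetric and commute. For each sign matrix $R$ there is one frame,
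\[
d_i=RP^{-1}e_i,\qquad G_{ij}=(A^{-1}P^{-1})_{ij},\qquad i,j=1,2.
\]
In Case II, let $\Lambda$ be the lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$, and let $\Lambda^*$ be its dual. For each rotation $R$ there is one frame, with $d_1=R(2,0)'$, $d_2=R(0,2/\sqrt3)'$ and $G_{ij}=d_i'd_j$. Both vectors lie in $R\Lambda^*$.

Given a base point $z$ and a length $\ell$, consider the four vertices $z_j=z+\ell(j_1d_1+j_2d_2)$, $j\in\{0,1\}^2$. For the segment from $z_j$ to $z_{j+\nu}$, define
\[
I_{j,\nu}=\frac\ell h\,(\nu'G\nu)\times(\text{average of $\rho$ on the segment}).
\]
Let $\Omega_R(z)$ be the sum of $I_{j,\nu}$ over the two diagonals minus its sum over the four sides. It is linear in $\rho$ and vanishes when $\rho$ is affine. Expanding $\rho$ about the center of the parallelogram gives, for smooth $\rho$,
\begin{equation}\label{eq:taylor}
\Omega_R(z)=-\frac{\ell^3}{6h}\,\mathcal{L}_R\rho(z)+O\Big(\frac{\ell^4}h\sup|\nabla^3\rho|\Big),
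\end{equation}
where $\mathcal{L}_R=G_{11}(d_2'\nabla)^2+G_{22}(d_1'\nabla)^2-2G_{12}(d_1'\nabla)(d_2'\nabla)$. In Case I, the coefficients of $\mathcal{L}_R$ tend to those of $\partial_1^2+\partial_2^2$ as $s\to\infty$. In Case II, $\mathcal{L}_R=\frac{16}3(\partial_1^2+\partial_2^2)$.

For any four vectors $\theta_j\in\mathbb{R}^2$, the sum of $\nu'(\theta_{j+\nu}-\theta_j)$ over the diagonals equals its sum over the sides. Therefore $\Omega_R(z)$ is close to an integer whenever there are vectors $\theta_j$ with
\begin{equation}\label{eq:cong}
\nu'(\theta_{j+\nu}-\theta_j)\approx I_{j,\nu}\pmod 1\qquad\text{on all six segments.}
\end{equation}

\begin{lem}\label{le:obs}
In Cases I and II, fix a closed cube $B$ in the interior of $\X$. Consider a sequence $h\to0$, with charges $q\in\mathcal{Q}_L$, maximal $h$-packings $Y$ of $\X$, and lengths $\ell$, all of which may vary with $h$. Assume that $\ell\to0$ and $\ell/h\to\infty$, and in Case II that $\ell=O(h^{1/2})$. Suppose that the set
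\[
B^*=\{z\in B:\ \mathrm{dist}(\Omega_R(z),\Z)\ge1/10\text{ for all }R\}
\]
has volume at least $|B|/3$. Then, for small $h$,
\[
h^p\sum_{x\in Y\cap B}\eps(x)\ge c\,|B|\,(\min_B\rho)^{p-1}\,\frac h\ell.
\]
The constant $c$ depends only on $p$ and $s$ in Case I, and only on $L$ in Case II.
\end{lem}

\begin{proof}[Proof in Case I]
For a base point $z$, let $\eps^*(z)$ be the sum of $\eps(x)$ over the points $x\in Y$ within $\ell_\infty$ distance $2r(x)$ of one of the segments, for any of the finitely many frames. We claim that $\eps^*(z)\ge\delta$ on $B^*$, for some $\delta=\delta(p,s)>0$.

Suppose that $\eps^*(z)<\delta$. Mark the four vertices, and mark points along the segments at $\ell_\infty$ spacings between $r/30$ and $r/10$. By maximality, each mark is within $\{1+O(h)\}r$ of a point of $Y$. That point has small disorder, so its patch contains a point within $0.6r$ of the mark. Assign such a point to the mark.

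Distinct points of $Y$ are at least $0.9r$ apart in $\ell_\infty$, so a patch of small disorder leaves no room for other points within $1.4r$ of its center. Hence the points $x,\tilde x$ assigned to consecutive marks lie in each other's patches, and the two patches share all $2^p$ corners of a lattice cell. The matrices $RAR$ are distinct. So for small $\delta$, all assigned points have the same sign matrix $R$. We use the frame of this $R$, and reflect the coordinates to make $R=I$.

Equation (\ref{eq:fit}) in Section S1 shows that the patch of $x$ has the form
\[
y(k)=(A+M_x)k+O(\eps(x)),\qquad M_x=P^{-1}T_x,\qquad|M_x|^2=O(\eps(x)),
\]
with $T_x$ antisymmetric. Define the lattice coordinates $\theta_x(u)=(A+M_x)^{-1}(u-x)/r(x)$. Comparing the two patches on their common cell gives $M_x-M_{\tilde x}=O(\eps(x)+\eps(\tilde x)+h)$. Therefore, at the two marks,
\[
\theta_x-\theta_{\tilde x}\in\Z^p+O(\eps(x)+\eps(\tilde x)+h).
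\]

Extend $\nu$ by zeros to a vector in $\Z^p$. The corresponding segment has direction $P^{-1}\nu$, and
\[
\nu'(A+M_x)^{-1}P^{-1}\nu=\nu'G\nu-(A^{-1}P^{-1}\nu)'\,T_x\,(A^{-1}P^{-1}\nu)+O(\eps(x)).
\]
The middle term vanishes by antisymmetry. Add the increments of $\nu'\theta_x$ along each segment. Each point of $Y$ is used a bounded number of times, and the $O(h)$ errors add up to $O(\ell)$. We obtain (\ref{eq:cong}) with error at most $C(p,s)\delta+O(\ell)$, where $\theta_j$ consists of the first two lattice coordinates of $z_j$. Thus $z\notin B^*$ when $\delta$ and $h$ are small, which proves the claim.

Now integrate $\eps^*$ over the points of $B^*$ at distance at least $C\ell$ from the boundary of $B$. They have volume at least $|B|/4$. Each $x\in Y\cap B$ contributes on a set of volume at most $C(p)\,\ell\,r(x)^{p-1}$, and the lemma follows.
\end{proof}

In Case II the crystal can rotate freely, so a different argument is needed. It is given in Section S3.

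\subsection{Lipschitz Charge Functions}

Let $\mathrm{bias}(\bm D)=\int u_1\,d\mathcal{P}(u)-\int u_1\,d\mathcal{P}_n(u)$ be the error in the mean of the first coordinate. It is at most $\mathrm{err}(\bm D)$, so the following result shows that Theorem \ref{th:upper} is sharp.

\begin{thm}\label{th:lip}
In Cases I and II, the following hold for every $L>1$.

(a) For every large $n$ there is an infinitely differentiable $q\in\mathcal{Q}_L$ for which every $n$-point MED has $\mathrm{bias}(\bm D)\ge c\,n^{-1/(2p)}$.

(b) For every positive sequence $a_n\to0$ there is a single $q\in\mathcal{Q}_L$ such that, for infinitely many $n$, every $n$-point MED has $\mathrm{bias}(\bm D)\ge a_nn^{-1/(2p)}$.
\end{thm}

\begin{proof}
(a) Let $\chi$ be smooth, equal to $0$ on $[0,2/3]$ and to $1$ on $[3/4,1]$. Take
\[
\rho(u)=1+\beta\omega\,\chi(u_1)\cos(u_1/\omega).
\]
For a small constant $\beta$ and any $\omega\le1$, the charge $q=\rho^{-1/2}$ lies in $\mathcal{Q}_L$. Let $\lambda$ be another small constant, and set $\ell=\lambda\omega$. Define $\omega$ by
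\[
c_0\lambda^3\beta\omega^2=3(\Delta/n)^{1/p},
\]
where $c_0=1$ in Case I and $c_0=16/3$ in Case II. Then $\ell$ is of order $(h/\beta)^{1/2}$. By (\ref{eq:nh}) and (\ref{eq:taylor}), on $B=[4/5,9/10]^p$ we have
\begin{equation}\label{eq:cos}
\big|\Omega_R(z)-\tfrac12\cos(z_1/\omega)\big|\le1/20\qquad\text{for all }R,
\end{equation}
provided that $\lambda$ and $\beta$ are small and that $s_0(p)$ and $n$ are large. The proportion of $B$ on which $|\cos(z_1/\omega)|\ge1/2$ tends to $2/3$. So Lemma \ref{le:obs} applies to any maximal extension of $\bm D$.

Let $\mu=\int u_1\,d\mathcal{P}$, which is at most $0.6$ for small $\beta$. Put $g_+=(u_1-\mu)_+$ and $g_-=(\mu-u_1)_+$. Since $g_+\ge1/5$ on $B$, Theorem \ref{th:stab} and Lemma \ref{le:obs} give
\[
S(g_+)\ge c(\beta h)^{1/2}-Ch.
\]
On $B_0=\{u\in\X:u_1\le2/3\}$ the charge equals one, so $N_{B_0}(h)\ge\Delta h^{-p}|B_0|$ by averaging over translates of a densest lattice. Lemma \ref{le:box} gives $S_{B_0}(1)\le Ch$, and then (\ref{eq:sand}) gives $S(g_-)=S_{B_0}(g_-)\le Ch$. Hence $S(u_1-\mu)\ge c(\beta h)^{1/2}-Ch$. By (\ref{eq:nh}) and (\ref{eq:short}), $\mathrm{bias}(\bm D)\ge c\beta^{1/2}n^{-1/(2p)}$ for large $n$, with $c$ independent of $\beta$.

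(b) Take $\rho=1+\sum_{j\ge1}\beta_j\omega_j\chi(u_1)\cos(u_1/\omega_j)$, where $\beta_j=2^{-j}\beta$, and $\omega_j$ is defined as above from $\beta_j$ and an integer $n_j$. Again $q\in\mathcal{Q}_L$. At $n=n_j$ and $\ell=\lambda\omega_j$, the $j$th term alone satisfies (\ref{eq:cos}). By (\ref{eq:taylor}), the earlier terms change $\Omega_R$ by $O(\ell^3h^{-1}\sum_{i<j}\beta_i/\omega_i)$, which is below $1/20$ when $n_j$ is large. The later terms change it by $O(\ell h^{-1}\sup_{i>j}\omega_i)$, which is below $1/20$ when the later $n_i$ are large. Lemma \ref{le:obs} holds for arbitrary sequences of charges, so the size required of $n_j$ does not depend on the later terms. We can therefore choose the $n_j$ successively so that $\mathrm{bias}(\bm D)\ge c\beta_j^{1/2}n_j^{-1/(2p)}$ and $a_{n_j}\le c\beta_j^{1/2}$.
\end{proof}

\subsection{Smooth Charge Functions}

When the charge is smooth, the lattice can be bent to follow its gradient. This allows larger cubes than those in the proof of Theorem \ref{th:upper}.

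\begin{thm}\label{th:smooth}
In Case I, let $q$ be positive and twice continuously differentiable on $\X$. Then
\begin{equation}\label{eq:smooth}
N_\X(h)\ge(1-Ch^{2/3})\Delta h^{-p}\int_\X f,
\end{equation}
and every $n$-point MED satisfies $\mathrm{err}(\bm D)\le Cn^{-2/(3p)}$. Here $C$ depends on $p$, $s$ and $q$.
\end{thm}

\begin{proof}
Divide $\X$ into equal cubes with side $\ell$ of order $h^{1/3}$. Consider one cube, and move the origin to its center. On it, $r(x)=r_0\{1+\beta'x+O(\ell^2)\}$ for a bounded vector $\beta$.

If $H(k)$ is a symmetric matrix that depends linearly on $k$, then the quadratic map
\[
\tilde U_i(k)=\frac12\sum_{j,l}(\partial_jH_{il}+\partial_lH_{ij}-\partial_iH_{jl})k_jk_l
\]
has a Jacobian with symmetric part $H(k)$. Take $H(k)=(\beta'Ak)PA$ and $U(x)=P^{-1}\tilde U(A^{-1}x)$. Since $n_v$ is proportional to $Pv$ and $n_v'Av=1$, we get
\[
n_v'\,\nabla U(x)\,Av=\beta'x\qquad\text{for all }v\in V.
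\]
Apply $\Phi(x)=x+U(x)$ to the points of $r_0(1+C_1\ell^2)A\Z^p$ within $O(\ell)$ of the origin. Keep the images that lie in the cube at distance more than $h\max q^2$ from its boundary. Two nearest neighbors near $x$ are sent to points at distance
\[
r_0(1+C_1\ell^2)\{1+\beta'x+O(\ell^2)\},
\]
which is large enough when $C_1$ is large. All other distances are at least $(1+c)r_0$. So the points kept from all the cubes form an $h$-packing.

The Jacobian determinant of $\Phi^{-1}$ and the density $f$ are affine on the cube up to $O(\ell^2)$, and their linear parts integrate to zero. The cube therefore receives $\{1-O(\ell^2+h/\ell)\}\Delta h^{-p}\int f$ points, the integral being over the cube. This proves (\ref{eq:smooth}). Lemma \ref{le:box} now gives $S(1)\le Ch^{2/3}$ for an MED. By (\ref{eq:sand}) and linearity, $|S(g)|\le Ch^{2/3}\|g\|$ for all Lipschitz $g$, and (\ref{eq:short}) completes the proof.
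\end{proof}

\section{A NORMAL DISTRIBUTION EXAMPLE}

The charges in Theorem \ref{th:lip} oscillate, so one might hope for a fast rate with an ordinary posterior. Consider the normal density centered at $\bm{.5}=(0.5,\ldots,0.5)'$ and truncated to $\X$,
\[
f(u)=\exp\{-\|u-\bm{.5}\|_2^2/(2\sigma^2)\}.
\]

\begin{thm}\label{th:normal}
In Case I, there is $\sigma_0(p,s)>0$ with the following property. For each $\sigma\le\sigma_0$ there are a fixed infinitely differentiable function $g$ and a constant $c>0$ such that, for all large $n$, every $n$-point MED satisfies
\[
\int g\,d\mathcal{P}-\int g\,d\mathcal{P}_n\ge c\,n^{-2/(3p)}.
\]
Consequently $\mathrm{err}(\bm D)$ has exact order $n^{-2/(3p)}$.
\end{thm}

\begin{proof}
In this proof $c$ and $C$ depend only on $p$ and $s$, while terms written $O(h)$ may depend on $\sigma$. We compare the relative shortfall near the mode with that in the tail.

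Let $B_0$ be the cube of side $\sigma$ centered at the mode. Rescaling turns its $h$-packings into $(h/\sigma)$-packings of a unit cube, for a charge that does not depend on $\sigma$. So (\ref{eq:smooth}) and Lemma \ref{le:box} give $S_{B_0}(1)\le C\sigma^p(h/\sigma)^{2/3}+O(h)$. Choose a smooth $g_0$ supported in $B_0$, with $0\le g_0\le1$ and $\int g_0f\ge c\sigma^p$. By (\ref{eq:sand}),
\begin{equation}\label{eq:mode}
S(g_0)\Big/\int g_0f\le C\sigma^{-2/3}h^{2/3}+O(h).
\end{equation}

Let $z^*=\bm{.5}+e_1/4$ and $\rho^*=\rho(z^*)\le1$. For large $s_0(p)$ and small $\sigma$, the value $\mathcal{L}_R\rho(z^*)$ is within ten percent of $\rho^*(4p\sigma^2)^{-2}$ for every $R$. Define $\ell$ by $\ell^3\rho^*(4p\sigma^2)^{-2}=3h$. By (\ref{eq:taylor}), we have $\Omega_R\in[-0.7,-0.3]$ and $\rho\ge\rho^*/2$ on a small fixed cube $B$ around $z^*$, once $h$ is small. Choose a smooth $g_1\ge1_B$ with $\int g_1f\le2|B|(\rho^*)^p$. Theorem \ref{th:stab} and Lemma \ref{le:obs} give
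\begin{equation}\label{eq:tail}
S(g_1)\Big/\int g_1f\ge\frac{ch}{\ell\rho^*}-O(h)\ge c\sigma^{-4/3}h^{2/3}-O(h).
\end{equation}

Put $g=g_1/\int g_1f-g_0/\int g_0f$, so that $\int g\,d\mathcal{P}=0$. For small $\sigma$, (\ref{eq:mode}) and (\ref{eq:tail}) give $S(g)\ge h^{2/3}$ for all small $h$. The result follows from (\ref{eq:nh}), (\ref{eq:short}) and Theorem \ref{th:smooth}.
\end{proof}

\section{CONCLUSIONS}

For positive Lipschitz charges, the convergence theorem for MED holds with the rate $n^{-1/(2p)}$. In each dimension $p\ge2$, this is the best rate that is valid for all $s\in(0,\infty)$. For the original Euclidean criterion in the plane, the worst-case error of the posterior mean has exact order $n^{-1/4}$. For large $s$, even a normal target can give only $n^{-2/(3p)}$. These results support the advice of Joseph et al.\ (2017) to follow an MED with another method when high accuracy is needed.

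Our results concern exact optimizers for fixed $p$ and large $n$, not the output of a greedy algorithm. The threshold $s_0(p)$ comes from a compactness argument, and we have no numerical value for it. We prove no lower bound outside Cases I and II. In particular, $s=2$ with $p\ge3$ remains open, as does $s<2$, and the product criterion $s=0$ is not treated at all. Theorem \ref{th:pack} does not cover packings in which the $\ell_s$ balls may rotate.

\begin{center}
{\Large\bf SUPPLEMENTARY MATERIALS}
\end{center}

\subsection*{S1. Proof of Theorems \ref{th:pack} and \ref{th:stab} in Case I}

We place a unit cube at each point of the packing. For large $s$ these cubes overlap only slightly, and the density exceeds one by the overlap minus the uncovered volume. We share this excess among the points and bound each share.

Let $Q=[-1/2,1/2]^p$, and let $\kappa\in(0,1/10)$ be a constant to be chosen in terms of $p$. Fix a smooth $\phi:\mathbb{R}^p\to[0,1]$ that is even in each coordinate, equals $1$ on $(1+\kappa)Q$, and vanishes outside $(1+2\kappa)Q$. Fix a smooth function $H$ with $H(t)\ge\max(t,1/2)$, and $H(t)=t$ for $t\ge1$. For a unit packing $Z\ni0$, define
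\[
m(z)=\sum_{y\in Z}1_Q(z-y),\qquad\psi(z)=\frac{\phi(z)}{H(\sum_{y\in Z}\phi(z-y))},\qquad E(Z)=\int\psi\,(m-1).
\]
Distinct points of $Z$ are at least $p^{-1/s}\ge0.9$ apart in $\ell_\infty$. So $\psi$ is bounded below on $(1+\kappa)Q$. Put
\[
E_*=1-\det A=\binom p2\tau^2+O(\tau^3).
\]
In Lemmas \ref{le:limit} and \ref{le:local}, constants do not depend on $s$. A \emph{ridge} is a $(p-2)$-dimensional face of a cube. Integrals over ridges use $(p-2)$-dimensional measure, which is counting measure when $p=2$.

For a function $u$ on $K$, write $D_ju(k)=u(k+e_j)-u(k)$. To each square $\{k,k+e_i,k+e_j,k+e_i+e_j\}\subset K$ corresponds the ridge common to its four cubes. Let $c_{ij}(k)$ be the integral over this ridge of the function $\psi$ for $Z=\Z^p$. These ridges are the only ones that meet the support of $\psi$, and each meets $(1+\kappa)Q$ in positive measure. The integer translates of $\psi$ sum to one. Hence
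\begin{equation}\label{eq:cij}
c_{ij}(k)>0,\qquad\sum_kc_{ij}(k)=1\quad\text{for each }i<j.
\end{equation}

\begin{lem}\label{le:limit}
Let $s\to\infty$ along a sequence, and let $Z_s\ni0$ be unit packings with $E(Z_s)\ge0$ that converge locally to a set $Z$. There is $C_2$, depending only on $p$, such that:

(i) $\limsup E(Z_s)/\tau^2\le\binom p2+C_2\kappa$.

(ii) If one of the points $\pm e_i$ is not in $Z$, then $\limsup E(Z_s)/\tau^2\le\binom p2-2^{-p}+C_2\kappa$.

(iii) If $K\subset Z$ and $\liminf E(Z_s)/\tau^2\ge\binom p2$, then, along a subsequence and for some sign matrix $R$, the point of $Z_s$ that tends to $k\in K$ is $RARk+o(\tau)$.
\end{lem}

\begin{proof}
We pass to subsequences freely. The limit cubes $y+Q$, $y\in Z$, have disjoint interiors, and $\psi$ converges uniformly.

\emph{Overlaps.} Suppose that two cubes of $Z_s$ overlap in a box with sides $t_1\le\cdots\le t_p$. The packing condition gives $\sum_le^{-st_l}\ge\sum_l(1-t_l)^s\ge1$. Hence $st_1\le\log p$ and $1-e^{-st_1}\le(p-1)e^{-st_2}$, so $st_1\le Ce^{-st_2}$. The overlap therefore has volume $o(\tau^2)$, unless $st_1$ and $st_2$ have finite positive limits $\alpha,\alpha'$ and the other sides have positive limits. In that event we call the pair \emph{active}, and $e^{-\alpha}+e^{-\alpha'}\ge1$.

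The function $\log x\log(1-x)$ has its unique maximum on $(0,1)$ at $1/2$. Indeed, it is symmetric about $1/2$, and its derivative has the sign of $(1-x)\log(1-x)-x\log x$, which vanishes at $0$ and $1/2$ and is strictly concave in between. So the \emph{weight} $\alpha\alpha'/(\log2)^2$ of an active pair is at most one, with equality only if $\alpha=\alpha'=\log2$.

The limit cubes of an active pair meet in a $(p-2)$-dimensional box. Pointwise, $m-1$ is at most the sum of the indicators of the pairwise overlaps, minus $1_{\{m=0\}}$. Therefore
\begin{equation}\label{eq:active}
\limsup\frac{E(Z_s)}{\tau^2}\le\sum_{\text{active pairs}}\text{weight}\times\int_{\text{box}}\psi.
\end{equation}
Since $E(Z_s)\ge0$, the same inequality gives
\begin{equation}\label{eq:holes}
\int_{\{m=0\}}\psi=O(\tau^2).
\end{equation}
In particular, the limit cubes cover $\{\psi>0\}$.

\emph{Four cubes meet at each overlap.} Take an active pair whose thin directions are $i$ and $j$, and a point $z$ of its box with $\psi(z)>0$. Discarding a null set, we assume that $z_l\ne y_l\pm1/2$ for all $y\in Z$ and $l\ne i,j$. The plane through $z$ parallel to $e_i$ and $e_j$ cuts the cubes in unit squares, which have disjoint interiors and cover a neighborhood of $z$. Two of them occupy opposite quadrants at $z$. So exactly four contain $z$, each with a corner there, and $\psi(z)\le1/4$.

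The other two cubes do not form an active pair. To see this, denote the four centers in $Z_s$ by $y^{\pm\pm}$, according to their quadrants. The centers $y^{+-}$ and $y^{--}$ differ in the limit by less than one in every coordinate except the $i$th. So the packing condition gives $y_i^{+-}-y_i^{--}\ge1-o(\tau)$. Likewise $y_i^{++}-y_i^{-+}\ge1-o(\tau)$. If both diagonal pairs were active, then $y_i^{++}-y_i^{--}$ and $y_i^{+-}-y_i^{-+}$ would each be at most $1-c\tau$, and adding gives a contradiction. Thus almost every point is counted at most once in (\ref{eq:active}).

\emph{Proof of (i).} If $|z_l|<1/2$ for all $l\ne i,j$, then the section of $Q$ overlaps the union of the four squares. It is therefore one of them, and $z$ lies on a ridge of $Q$. The other points $z$ have $1/2<|z_l|\le1/2+\kappa$ for some $l\ne i,j$, and their total measure is at most $C_2\kappa$. Since $Q$ has $4\binom p2$ ridges, each of measure one, (i) follows.

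\emph{Proof of (ii).} Suppose that $e_i\notin Z$. Some cube $y+Q$ contains $(1/2+t)e_i$ for arbitrarily small $t>0$. Then $|y_l|\le1/2$ for $l\ne i$, and $y_i=1$. Since $y\ne e_i$, some $y_j$ with $j\ne i$ is nonzero, say positive. Consider the points of the ridge $\{z\in Q:z_i=z_j=1/2\}$ with $|z_l-y_l|<1/2$ for all $l\ne i,j$. They have measure at least $2^{2-p}$. At each of them the section of $y+Q$ contains $z$, but not as a corner. So they contribute nothing to (\ref{eq:active}), and the bound in (i) drops by $2^{-p}$.

\emph{Proof of (iii).} If $K\subset Z$, the limit of $\psi$ is the function for $\Z^p$. By (\ref{eq:cij}) and (\ref{eq:active}), every square in $K$ has an active diagonal of weight one. Write the point of $Z_s$ near $k$ as $k+u(k)$. As above, $D_iu_i\ge-o(\tau)$. A positive value of $D_iu_i$ leaves an uncovered slab of volume at least $cD_iu_i$ inside $(1+\kappa)Q$. So (\ref{eq:holes}) gives $D_iu_i=o(\tau)$.

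If the active diagonal of a square joins $k+e_i$ and $k+e_j$, weight one now means that $D_ju_i(k)$ and $D_iu_j(k)$ both equal $\tau+o(\tau)$. For the other diagonal, both equal $-\tau+o(\tau)$. Hence $u/\tau$ has a limit $U$ with
\[
D_iU_i=0,\qquad D_jU_i=D_iU_j=\Theta_{ij}\in\{-1,1\}.
\]
The sign $\Theta_{ij}$ does not depend on $k_i$ or $k_j$. For $l\ne i,j$, we have $D_l\Theta_{ij}=D_jD_lU_i=D_jD_iU_l$, which does not depend on $k_l$. So $\Theta_{ij}$ is affine in $k_l\in\{-1,0,1\}$. As its values are $\pm1$, it is constant.

Suppose that $\Theta_{ij}\Theta_{jl}\Theta_{il}=-1$, and take $k=e_i-\Theta_{ij}e_j-\Theta_{il}e_l$. Then three coordinates of $k+u(k)$ have absolute value $1-2\tau+o(\tau)$, and the others tend to zero. So $\|k+u(k)\|_s^s\to3/4$, which is impossible. Therefore $\Theta_{ij}=R_{ii}R_{jj}$, where $R_{11}=1$ and $R_{jj}=\Theta_{1j}$. Since $A=I+\tau(J-I)+O(\tau^2)$, this proves (iii).
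\end{proof}

\begin{lem}\label{le:local}
There are $\eta,c>0$ such that the following holds for all large $s$. If a unit packing $Z$ contains points $y(k)=Ak+w(k)$, $k\in K$, with $w(0)=0$ and $|w|\le\eta\tau$, then, with $\gamma_e$ as in (\ref{eq:gam}),
\[
E(Z)\le E_*-c\Big(\tau\sum_e\gamma_e+|w|^2\Big).
\]
\end{lem}

\begin{proof}
No other point of $Z$ is close enough to affect $E(Z)$. So $E(Z)=\E(u)$, where $u(k)=y(k)-k$ and
\begin{equation}\label{eq:Eu}
\E(u)=\sum_{k\in K}\int_{k+Q}\{\psi(z+u(k))-\psi(z)\}\,dz.
\end{equation}
Here $\psi$ depends smoothly on $u$. Thus $\E$ is smooth near zero, and it does not depend on $s$.

\emph{Three facts about $\E$.} First, let $u(k)=Mk$ for a small matrix $M$. The translates of $\psi$ by the lattice $(I+M)\Z^p$ sum to one. So $\int\psi=\det(I+M)$ and $\int\psi m=1$, that is,
\begin{equation}\label{eq:F1}
\E(Mk)=1-\det(I+M).
\end{equation}
Second, expanding (\ref{eq:Eu}) to first order gives
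\begin{equation}\label{eq:F2}
\E(u)=-\sum_{i,k}c_i(k)D_iu_i(k)+O(|u|^2).
\end{equation}
Here $c_i(k)>0$ is the integral of $\psi$, at $u=0$, over the facet between the cubes at $k$ and $k+e_i$.

Third, suppose that all $D_iu_i$ vanish, and expand the integrand in (\ref{eq:Eu}) to second order. The terms $u_i\partial_i\psi$ and $u_i^2\partial_i^2\psi$ integrate to zero along each row of cubes in direction $i$. The term $u_iu_j\partial_i\partial_j\psi$ gives integrals over ridges, with coefficients $D_iD_j(u_iu_j)=D_ju_i\,D_iu_j$. For such $u$, therefore,
\begin{equation}\label{eq:F3}
\E(u)=\sum_{i<j}\sum_kc_{ij}(k)\,D_ju_i(k)\,D_iu_j(k)+O(|u|^3).
\end{equation}

\emph{The constraints.} For a contact $e=(k,k+v)$, put $\xi=w(k+v)-w(k)$ and $\bar\gamma_e=n_v'\xi$. The Hessian of $\|x\|_s$ is
\[
\frac{s-1}{\|x\|_s}\Big\{\mathrm{diag}\Big(\frac{|x_l|^{s-2}}{\|x\|_s^{s-2}}\Big)-(\nabla\|x\|_s)(\nabla\|x\|_s)'\Big\}.
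\]
Within $2\eta\tau$ of $Ae_i$, it is smaller than any power of $\tau$. Within $2\eta\tau$ of $A(e_i-e_j)$, it equals $\frac s4\{(e_i+e_j)(e_i+e_j)'+O(\eta+\tau)\}$. Hence
\begin{equation}\label{eq:slack}
\gamma_e-\bar\gamma_e=
\begin{cases}
O(\tau|w|^2),&v=e_i,\\
\frac s8(\xi_i+\xi_j)^2+O((\eta+\tau)s|w|^2),&v=e_i-e_j.
\end{cases}
\end{equation}

All the $\bar\gamma_e$ vanish exactly when $W=Pw$ satisfies $D_iW_i=0$ and $D_iW_j+D_jW_i=0$. In that case $D_jW_i$ does not depend on $k_i$ or $k_j$. Moreover, $D_lD_jW_i$ is symmetric in $(l,j)$ and antisymmetric in $(j,i)$, so it is zero. Thus $W(k)=Tk$ with $T$ antisymmetric. This linear system for $W$ does not depend on $s$, and $P=I+O(\tau^2)$. So every $w$ can be written as
\begin{equation}\label{eq:dec}
w(k)=P^{-1}Tk+\tilde w(k),\qquad|T|+|\tilde w|\le C|w|,\qquad|\tilde w|\le C\sum_e|\bar\gamma_e|,
\end{equation}
with $T$ antisymmetric. By (\ref{eq:slack}),
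\begin{equation}\label{eq:fit}
|y(k)-(A+P^{-1}T)k|=|\tilde w(k)|\le C\Big(\sum_e\gamma_e+s|w|^2\Big),\qquad|T|\le C|w|.
\end{equation}

\emph{The first-order term.} Let $\E'$ be the derivative of $\E$ at $(A-I)k=\tau(J-I)k+O(\tau^2)$. By (\ref{eq:F2}) and (\ref{eq:F3}),
\[
\E'w=-\sum_{i,k}\{c_i(k)+O(\tau)\}D_iw_i+\tau\sum_{i<j}\sum_kc_{ij}(k)(D_jw_i+D_iw_j)+O(\tau^2|w|).
\]
For a contact in direction $e_i$, $\bar\gamma_e=D_iw_i+O(\tau^2|w|)$. For the contact joining $k+e_j$ to $k+e_i$,
\[
\bar\gamma_e=\tfrac12(D_iw_i+D_jw_j-D_jw_i-D_iw_j)(k)+O(\tau|w|).
\]
So $\E'$ is a linear combination of the $\bar\gamma_e$, plus a linear functional of norm $O(\tau^2)$. By (\ref{eq:F1}), $\E'(P^{-1}Tk)=-\det A\ \mathrm{tr}(A^{-1}P^{-1}T)=0$. The remaining functional therefore vanishes on these maps too. By (\ref{eq:dec}), it is a combination of the $\bar\gamma_e$ with coefficients $O(\tau^2)$. We conclude that, exactly,
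\[
\E'w=-\sum_e\lambda_e\bar\gamma_e,
\]
where $\lambda_e=c_i(k)+O(\tau)$ for the first kind of contact and $\lambda_e=2\tau c_{ij}(k)+O(\tau^2)$ for the second. In particular, every $\lambda_e$ is at least $c\tau$.

\emph{The second-order term.} Put $\mathcal{R}=(\eta+\tau)(\tau\sum_e\gamma_e+|w|^2)$. By (\ref{eq:fit}), $|w||\tilde w|=O(\mathcal{R})$. So in any quadratic form with bounded coefficients, we may replace $w$ by $Tk$ at a cost of $O(\mathcal{R})$. Taylor's theorem and (\ref{eq:F1}) give
\[
E(Z)=E_*-\sum_e\lambda_e\bar\gamma_e-\sum_{i<j}T_{ij}^2+O(\mathcal{R}).
\]
For $w=Tk$ and $v=e_i-e_j$, we have $(\xi_i+\xi_j)^2=4T_{ij}^2$. Substituting (\ref{eq:slack}), and using (\ref{eq:cij}) and $s\tau=\log2$, we obtain
\[
E(Z)=E_*-\sum_e\lambda_e\gamma_e-(1-\log2)\sum_{i<j}T_{ij}^2+O(\mathcal{R}).
\]
Finally, $\log2<1$ and $|w|^2\le C\sum_{i<j}T_{ij}^2+O(\mathcal{R})$. The error is absorbed when $\eta$ is small and $s$ is large.
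\end{proof}

\begin{proof}[Proof of Theorems \ref{th:pack} and \ref{th:stab} in Case I]
Choose $\kappa$ so that $2C_2\kappa\,6^p\le2^{-p-2}$. Given $\zeta\in(0,1/(10p))$, call $Z$ \emph{aligned} if every $k\in K$ is within $\ell_\infty$ distance $2p\zeta$ of $Z$. Call it \emph{defective} if one of the points $\pm e_i$ is at distance more than $\zeta$ from $Z$. For a suitable $\zeta$ and all large $s$, every unit packing $Z\ni0$ satisfies
\begin{equation}\label{eq:three}
E(Z)-E_*\le
\begin{cases}
-c(p,s)\,\eps(Z)&\text{if $Z$ is aligned},\\
-2^{-p-1}\tau^2&\text{if $Z$ is defective},\\
2C_2\kappa\tau^2&\text{always}.
\end{cases}
\end{equation}
For the first line, apply Lemma \ref{le:limit}(iii) to sequences with $\zeta\to0$ and $s\to\infty$. It shows that, for some $\zeta$ and all large $s$, an aligned $Z$ with $E(Z)\ge\{\binom p2-\zeta\}\tau^2$ has a reflection $RZ$ to which Lemma \ref{le:local} applies. Reflections do not change $E$. Any other aligned $Z$ has $E(Z)\le E_*-\zeta\tau^2/2$, and $\eps(Z)\le1$. With this $\zeta$ fixed, the other two lines follow by compactness from parts (ii) and (i). They are trivial when $E(Z)<0$.

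Now fix $s$ and an $h$-packing $Y$ of $B$. Call $x\in Y$ \emph{irregular} if $Z_x$ is defective or is not aligned. Every irregular $x$ has a defective point within $\ell_\infty$ distance $2r(x)$. Otherwise, at most $p$ steps along the axes would reach a point of $Z_x$ within $p\zeta+O(h)$ of any given $k\in K$. Each defective point serves at most $6^p$ irregular points. By the choice of $\kappa$, the second line of (\ref{eq:three}) thus pays twice over for the third. Since $g$ changes by $O(h\|g\|)$ between nearby points and $\#Y=O(h^{-p})$, we get
\begin{equation}\label{eq:sumE}
\sum_xg(x)\{E(Z_x)-E_*\}\le-c(p,s)\sum_xg(x)\eps(x)+Ch^{1-p}\|g\|.
\end{equation}

Finally, let $m(z)$ count the cubes $x+r(x)Q$, $x\in Y$, that contain $z$. Put $\phi_x(z)=\phi((z-x)/r(x))$ and $\psi_x=\phi_x/H(\sum_y\phi_y)$. Then $\sum_x\psi_x\le1$, with equality wherever $m\ge1$. Hence $m-1\le\sum_x\psi_x(m-1)$. Multiply by $gr^{-p}=h^{-p}gf$ and integrate over $B$. Freezing $g$ and $r$ near a point costs $O(h\|g\|)$, and only $O(h^{1-p})$ points are near the boundary. So
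\[
\sum_xg(x)-h^{-p}\int_Bgf\le\sum_xg(x)E(Z_x)+Ch^{1-p}\|g\|.
\]
Together with (\ref{eq:sumE}), this gives
\[
\int_Bgf-(\det A)\,h^p\sum_xg(x)\ge c(p,s)\,h^p\sum_xg(x)\eps(x)-Ch\|g\|.
\]
Taking $q=g=1$ and $h\to0$ shows that $\Delta\le1/\det A$. The lattice $A\Z^p$ attains this value, and both theorems follow.
\end{proof}

\subsection*{S2. Proof of Theorem \ref{th:stab} in Case II}

We use the following classical fact (Fejes T\'oth 1953). In a planar set with Euclidean separation at least one, every Voronoi cell has area at least $\sqrt3/2$, with equality only for the regular hexagon of inradius $1/2$.

Consider unit packings $Z\ni0$ whose cell at $0$ lies in the disk of radius $2$. We claim that this cell has area at least $\sqrt3/2+c\,\eps(Z)$. By compactness and the fact above, it suffices to treat small $\eps(Z)$. The cell is then determined by six neighbors at distances $1+\gamma_i\ge1$, with consecutive angles $\pi/3+\alpha_i$. The separation of these neighbors gives $\alpha_i\ge-C\sum_j\gamma_j$. Since $\sum_i\alpha_i=0$, we get $|\alpha_i|\le C\sum_j\gamma_j$, and so $\eps(Z)\le C\sum_j\gamma_j$. By symmetry, the first-order contribution of the angles to the area is a multiple of $\sum_i\alpha_i=0$. The area is therefore
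\[
\frac{\sqrt3}2+\frac1{2\sqrt3}\sum_j\gamma_j+O\Big(\Big(\sum_j\gamma_j\Big)^2\Big),
\]
which proves the claim.

By maximality, the claim applies to $Z_x$ for all but the $O(h^{-1})$ points near the boundary of $B$. The integral of $gf$ over the cell of such an $x$ is at least $h^2g(x)\{\sqrt3/2+c\,\eps(x)\}-Ch^3\|g\|$. Summing over $x$ proves the theorem. \qed

\subsection*{S3. Proof of Lemma \ref{le:obs} in Case II}

We encode the crystal as an approximate solution of the Helmholtz equation. As in geometrical optics, its phase can then be followed along narrow straight beams.

Put $\bar\ell=\ell/h$. If no constant $c$ works, a diagonal choice gives a sequence along which $\ell$ is negligible compared with the side of $B$, and
\[
\bar\ell\to\infty,\qquad h\bar\ell^{3/2}\to0,\qquad\delta=\ell+\frac{\bar\ell h^2}{|B|}\sum_{x\in Y\cap B}\eps(x)\to0.
\]
Choose widths $W\le\bar\ell$ such that $W/\bar\ell^{1/2}\to\infty$ slowly enough that $\delta W^2/\bar\ell\to0$ and $hW\bar\ell\to0$.

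Magnify the plane by $1/h$, keeping the same names for all objects. The spacing is now $1/\rho$, and $\rho$ has Lipschitz constant $O(h)$. For a large constant $C_3$, define
\[
\Gamma(z)=h+\sum_{x\in Y:\ \|x-z\|_2\le C_3}\eps(x).
\]
Let $B'$ be $B$ less a boundary layer of width $C_3$. The mean of $\Gamma$ over $B'$ is $O(\delta/\bar\ell)$.

\emph{Local lattices.} For $x\in Y$, let $\Lambda_x$ be the lattice generated by its best-fitting hexagon. It is $\Lambda$ rotated by some angle $\alpha_x$. Suppose that $x$ and one of its six neighbors $\tilde x$ both have small disorder. Then $x$ is one of the six neighbors of $\tilde x$, because there is no room for a seventh. So the two fitted lattices agree locally up to $O(\eps(x)+\eps(\tilde x)+h)$. Walk from neighbor to neighbor, and note that the lattice leaves no room for extra points. We find that, if $\Gamma(z)$ is small, any $x,\tilde x$ within $3L^2$ of $z$ satisfy
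\begin{equation}\label{eq:agree}
\alpha_x-\alpha_{\tilde x}\in\tfrac\pi3\Z+O(\Gamma(z)),\qquad\rho(x)(\tilde x-x)\in\Lambda_x+O(\Gamma(z)).
\end{equation}
These bounds are trivial if $\Gamma(z)$ is not small.

By maximality there is a smooth partition of unity $\{\psi_x\}$ with bounded derivatives, where $\psi_x$ is supported within $3L^2$ of $x$. Let $k$ be one of the lengths of $d_1$, $d_2$ and $d_1\pm d_2$. For each of these three lengths, $\Lambda^*$ has exactly six vectors of length $k$, and they form a regular hexagon. Define
\[
F_x(z)=\sum_{\xi\in\Lambda_x^*,\ \|\xi\|_2=k}e^{2\pi i\rho(x)\xi'(z-x)},\qquad F=\sum_x\psi_xF_x,\qquad\Psi=\sum_x\psi_xe^{6i\alpha_x}.
\]
By (\ref{eq:agree}), for $x$ near $z$, the functions $F-F_x$ and $\Psi-e^{6i\alpha_x}$ are $O(\Gamma(z))$ at $z$, together with their first two derivatives. Hence
\begin{equation}\label{eq:helm}
(\partial_1^2+\partial_2^2)F+(2\pi k\rho)^2F=O(\Gamma),\qquad|\nabla\Psi|=O(\Gamma).
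\end{equation}

\emph{Choice of the parallelogram.} Let $\Gamma^*$ be the Hardy--Littlewood maximal function of $\Gamma1_{B'}$. The standard pointwise inequality for Sobolev functions on a cube (Haj{\l}asz 1996) gives, almost everywhere on $B'$,
\[
|\Psi(z)-\Psi(\tilde z)|\le C\|z-\tilde z\|_2\{\Gamma^*(z)+\Gamma^*(\tilde z)\}.
\]
By the weak type $(1,1)$ inequality, $\Gamma\le\Gamma^*\le\sqrt\delta/\bar\ell$ on $B'$ outside a set of area $O(\sqrt\delta)|B|$. So there is a set $U\subset B^*$ of area at least $|B|/20$, at distance at least $10\bar\ell$ from the boundary of $B$, on which these bounds hold and $\Psi$ stays in one quadrant.

For $z\in U$, let $R(z)$ be the rotation by $\arg\Psi(z)/6$. It has Lipschitz constant $O(\sqrt\delta/\bar\ell)$ on $U$. So for $\|u\|_2\le5\bar\ell$, the map $z\mapsto z+R(z)u$ shrinks distances by at most a factor of two. Consequently
\[
\frac1{|U|}\int_U\Gamma(z+R(z)u)\,dz=O(\delta/\bar\ell).
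\]
Use the frame $R(z)$ at the base point $z$, and widen each of the six segments to a rectangle of half-width $W$. Integrating the last bound over $u$, we find $z\in U$ with
\begin{equation}\label{eq:good}
\frac1W\int_{\text{six rectangles}}\Gamma\ +\ W\int_{\text{their twelve ends}}\Gamma=O(\delta+\delta W^2/\bar\ell)=o(1).
\end{equation}

\emph{Transport of the phase.} Consider the segment from $z_j$ to $z_{j+\nu}$, and take $k^2=\nu'G\nu$. Its length is $k\bar\ell$. Use coordinates $t$ along it and $y$ across it. Let $\chi$ be a smooth even probability density supported in $[-1,1]$ whose Fourier transform $\hat\chi$ is nonnegative. Put
\[
\bar F(t)=\int F(t,y)\chi(y/W)\frac{dy}W,\qquad\omega(t)=2\pi k\rho(t,0),\qquad\mathcal{A}=\frac12\Big(\bar F+\frac{\partial_t\bar F}{i\omega}\Big).
\]
By (\ref{eq:helm}) and two integrations by parts in $y$,
\[
\partial_t^2\bar F+\omega^2\bar F=O\Big(\frac1W\int_{-W}^W\Gamma(t,y)\,dy+hW+W^{-2}\Big).
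\]
Since $\partial_t\omega=O(h)$, the same bound holds for $\partial_t\mathcal{A}-i\omega\mathcal{A}$. Its integral along the segment is $o(1)$, by (\ref{eq:good}) and the choice of $W$. Also $\int\omega\,dt=2\pi I_{j,\nu}$. Therefore
\begin{equation}\label{eq:beam}
\mathcal{A}(z_{j+\nu})=e^{2\pi iI_{j,\nu}}\mathcal{A}(z_j)+o(1).
\end{equation}

Let $x_j$ be the point of $Y$ nearest to $z_j$. By (\ref{eq:agree}) and (\ref{eq:good}), the fitted lattices turn by a total of $o(1/W)$ along an end through $z_j$, and they drift by $o(1)$. So on that end, $F-F_{x_j}$ and its gradient are $o(1)$. Hence
\[
\mathcal{A}(z_j)=\sum_\xi e^{2\pi i\rho(x_j)\xi'(z_j-x_j)}\,\hat\chi(W\rho(x_j)\xi_y)\,\frac{1+\xi_t/k}2+o(1),
\]
where $\xi=(\xi_t,\xi_y)$ runs over the six vectors of length $k$ in $\Lambda^*_{x_j}$. Since $W\to\infty$, every term is $o(1)$ except possibly the one whose direction is closest to that of the segment. Since $\hat\chi<1$ away from zero, $|\mathcal{A}(z_j)|\to1$ if and only if $\Lambda_{x_j}$ makes an angle $o(1/W)$ with $R(z)\Lambda$.

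This holds at the base point, where the angle is $O(\Gamma(z))=o(1/W)$. By (\ref{eq:beam}) for the three segments leaving the base point, it holds at all four vertices. Let $d_i^{(j)}$ be the vector of $\Lambda^*_{x_j}$ nearest to $d_i$, and let $\theta_j$ have the coordinates $\rho(x_j)(z_j-x_j)'d_i^{(j)}$, $i=1,2$. Then $\mathcal{A}(z_j)=e^{2\pi i\nu'\theta_j}+o(1)$ at both ends of every segment. So (\ref{eq:beam}) gives (\ref{eq:cong}) with error $o(1)$. Thus $\mathrm{dist}(\Omega_{R(z)}(z),\Z)\to0$, which contradicts $z\in B^*$. \qed

\end{document}
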